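\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[The graph Laplacian near singularities]{The graph Laplacian near
singularities: A short proof of the explicit formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the explicit formula of Andersson and Avelin for the
graph Laplacian of a linear function near an intersection of flat manifolds. The
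proof needs one Gaussian integral and one derivative. It works under weaker
hypotheses, replaces their two-sided bound on the leading coefficient by an exact
constant, and improves the bound on the remainder. The same argument gives their
boundary formula with coefficients in closed form, and a Lipschitz estimate
handles curved manifolds.
\end{abstract}
\keywords{Graph Laplacian, singularities, Gaussian integrals}

\maketitle

\section{Introduction}

A dataset in $\R^N$ that consists of several classes is often modeled as a sample
from a union $\Omega=\bigcup_i\Omega_i$ of low-dimensional manifolds. The places
where these manifolds end or cross are the singularities of $\Omega$. They can be
detected by applying the graph Laplacian to a linear function, since the result is
much larger close to a singularity than elsewhere.

To turn this observation into a statistical test, one needs error bounds that hold
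at a fixed bandwidth. Andersson and Avelin~\cite{AA} provided such bounds. Their
main theorem, \cite[Theorem~2]{AA}, describes the contribution of a single flat
manifold to the expected graph Laplacian. Both the level and the power of their
test are derived from it. In this paper we give a simpler proof of that theorem.

\subsection{Motivation}
The proof in~\cite{AA} cuts the defining integral off at a ball around the point
of evaluation and computes what is left. The leading coefficient then comes out as
an incomplete Gamma function. Bounding it from below takes a theorem on the median
of the Gamma distribution~\cite{CR}, and the remainder is bounded with an
inequality from~\cite{Ga}. Near a boundary the domain becomes a ball with a cap
removed, which calls for cylindrical coordinates and two integrations by parts.

This work is caused by the cutoff, and it can be avoided by enlarging the manifold
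instead. Over a whole plane or half-plane the integral factorizes and equals the
main term exactly. What we have added is far from the point of evaluation, so the
only thing to estimate is one Gaussian tail.

\subsection{Overview of results}
\begin{itemize}
\item Theorem~\ref{thm:flat} contains the main theorem of~\cite{AA}. The leading
coefficient, placed there between $\frac p2\pi^{d/2}$ and $p\pi^{d/2}$, can be
taken equal to $p\pi^{d/2}$. The formula holds on a ball of twice the radius.
\item Theorem~\ref{thm:boundary} contains the boundary version,
\cite[Theorem~3]{AA}, and gives both coefficients in closed form.
\item Theorem~\ref{thm:general} treats curved manifolds. It contains
\cite[Theorem~4]{AA} for all bandwidths $t\le49$, with a curvature error that is
linear in the curvature bound. Some restriction on $t$ is necessary in that
statement, see Remark~\ref{rem:general}.
\end{itemize}
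The whole proof of the main theorem is in Appendices~\ref{app:prelim}
and~\ref{app:flat}. None of our proofs relies on a cited result.

\section{Earlier work}

At non-singular points the rescaled graph Laplacian approximates a
Laplace--Beltrami operator, see for instance~\cite{BN,CL}. Belkin, Que, Wang and
Zhou~\cite{BQWZ} found its leading behavior, as $t\to0$, near boundaries,
intersections and edges. The profiles and leading constants in our theorems are
already present in their asymptotic formulas. The statements with explicit errors
at fixed $t$ are due to Andersson and Avelin~\cite{AA}, and theirs is the only
earlier proof of these statements that we know.

The ingredients we use are familiar. Extending an integral to the whole tangent
plane is a step in the asymptotic arguments of~\cite{CL,BQWZ}, where it follows a
localization. Berry and Sauer~\cite[Section~3.1]{BS} factorize the Gaussian to
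compute the two half-plane moments that we need. Tangent cones serve as local
models in the small-bandwidth expansions of Pal and Tewodrose~\cite{PT} and of
Brosse and Dalalyan~\cite{BD}. The one-dimensional inequality behind
Lemma~\ref{lem:tail} is an elementary bound of the kind found in~\cite{NP}. Our
contribution is to show that a direct comparison with the plane or half-plane
yields the explicit flat theorems of~\cite{AA}, with better constants.

\section{Basic mathematical objects and theory}

\subsection{Conditions on manifolds}
We keep the setting of~\cite{AA}. The set $\Omega$ is a finite union of smooth
compact submanifolds $\Omega_i\subset\R^N$ of dimension $d\ge1$, possibly with
boundary, whose pairwise intersections have lower dimension. The uniform
probability density on $\Omega$ is the constant $p=1/\vol(\Omega)$. We call
$\Omega_i$ \emph{flat} if it lies in an affine $d$-plane. Balls are open, and
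$|\Sph^{d-1}|$ is the area of the unit sphere of $\R^d$, with $|\Sph^0|=2$.

For $x_0\in\Omega_i$, let $T\subset\R^N$ be the tangent space of $\Omega_i$ at
$x_0$, and let $\Pi$ be the orthogonal projection onto $P=x_0+T$. The following
condition from~\cite{AA} is needed only for curved manifolds.

\begin{definition}\label{def:regular}
The set $\Omega$ is \emph{$(L,2R)$-regular} if the following holds whenever
$x_0\in\Omega_i$ and $\partial\Omega_i\cap B_{2R}(x_0)=\emptyset$. The map $\Pi$
is a diffeomorphism from $\Omega_i\cap B_{2R}(x_0)$ onto an open subset of $P$,
and for all $y\in\Omega_i\cap B_{2R}(x_0)$,
\[
\norm{y-\Pi y}\le L\norm{\Pi y-x_0}^2,\qquad |J-1|\le L\norm{\Pi y-x_0}^2,
\]
where $J$ is the volume Jacobian of the inverse map at $\Pi y$.
\end{definition}

\subsection{Graph Laplacian}
Throughout, $f(x)=v\cdot x$ with $\norm v=1$. For independent samples
$X_1,\dots,X_n$ from $p$ and a bandwidth $t>0$, the graph Laplacian is
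\[
L_{n,t}f(x)=\frac1n\sum_{j=1}^n\e^{-\norm{x-X_j}^2/t}\bigl(f(x)-f(X_j)\bigr),
\qquad x\in\R^N.
\]
Its expectation is $L_tf=\sum_iL_t^if$, where
\begin{equation}\label{eq:restricted}
L_t^if(x)=p\int_{\Omega_i}\e^{-\norm{x-y}^2/t}\,v\cdot(x-y)\dd y .
\end{equation}

\section{Main results}

The theorems describe one summand $L_t^if(x)$. The point $x$ need not belong to
$\Omega_i$. Near an intersection it typically lies on another of the manifolds.

\subsection*{Geometry and notation}
Fix $x_0\in\Omega_i$ and $R=r_0\sqrt t$. Put $\hat x=\Pi x$, and define $r\ge0$
and $\theta\in[0,\pi/2]$ by
\[
\norm{x-x_0}=r\sqrt t,\qquad \norm{x-\hat x}=r\sqrt t\sin\theta,
\]
with $\theta=0$ if $r=0$. Let $v_{n,\Omega_i}=v\cdot(x-\hat x)/\norm{x-\hat x}$,
or $0$ if $x=\hat x$.

Suppose that $\Omega_i$ is flat and that $\partial\Omega_i\cap B_{2R}(x_0)$ is a
nonempty subset of a $(d-1)$-plane $Q$. We then write $\nu\in T$ for the outward
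unit normal of this part of the boundary, and set
\[
v_{n,\partial\Omega_i}=v\cdot\nu,\qquad k_0=(\hat x-q)\cdot\nu/\sqrt t\quad(q\in Q).
\]

\subsection{Flat manifolds}

\begin{theorem}\label{thm:flat}
Let $\Omega_i$ be flat, let $r_0\ge\sqrt{d/2}$, and suppose that
$\partial\Omega_i\cap B_{2R}(x_0)=\emptyset$. Then for every $x\in B_R(x_0)$,
\[
L_t^if(x)=t^{\frac{d+1}2}\Bigl(p\pi^{d/2}\,v_{n,\Omega_i}\,r\sin\theta\,
\e^{-r^2\sin^2\theta}+B(x)\e^{-r_0^2}\Bigr),
\]
where
\begin{equation}\label{eq:B}
|B(x)|\le\frac d2\,r_0^{d-1}\,p\,|\Sph^{d-1}|.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:flat}
In \cite[Theorem~2]{AA} it is assumed that $r_0>\max\{2,\sqrt{2d/3}\}$ and
$r<r_0/2$. The conclusion is the same formula, with a leading coefficient
$A(d,r_0,\theta)\in[\frac p2\pi^{d/2},p\pi^{d/2}]$ and with
$|B|\le\frac{d+1}4r_0^dp|\Sph^{d-1}|$. This follows from Theorem~\ref{thm:flat}
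with $A=p\pi^{d/2}$, because $\frac d2<\frac{d+1}4r_0$ when $r_0>2$.
\end{remark}

A nearby boundary changes the leading coefficient and adds a second term.

\begin{theorem}\label{thm:boundary}
Let $\Omega_i$ be flat, let $r_0\ge\sqrt{d/2}$, and suppose that
$\partial\Omega_i\cap B_{2R}(x_0)$ is a nonempty subset of a $(d-1)$-plane. Then
for every $x\in B_R(x_0)$,
\[
L_t^if(x)=t^{\frac{d+1}2}\Bigl(\bigl(\widehat A_1v_{n,\Omega_i}\,r\sin\theta
+\widehat A_2v_{n,\partial\Omega_i}\bigr)\e^{-r^2\sin^2\theta}
+B(x)\e^{-r_0^2}\Bigr),
\]
where $B$ satisfies \eqref{eq:B} and
\[
\widehat A_1=p\pi^{\frac{d-1}2}\int_{k_0}^\infty\e^{-s^2}\dd s,\qquad
\widehat A_2=\frac p2\,\pi^{\frac{d-1}2}\e^{-k_0^2}.
\]
\end{theorem}

\begin{remark}
Under the conditions on $r_0$ and $r$ in Remark~\ref{rem:flat}, and with the bound
on $B$ quoted there, \cite[Theorem~3]{AA} asserts this expansion with a computable
$\widehat A_2$ and computable bounds on $\widehat A_1$. It therefore follows from
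Theorem~\ref{thm:boundary}. The remark after it in~\cite{AA} lists incomplete
Gamma expressions that belong to the truncated integral, and the closed forms
above take their place. (The bounds listed there for $\widehat A_1$ omit an
angular factor $|\Sph^{d-2}|/2$. With it, the upper bound becomes $p\pi^{d/2}$, in
agreement with ours.)
\end{remark}

\subsection{General manifolds}

\begin{theorem}\label{thm:general}
Let $\Omega$ be $(L,2R)$-regular, let $r_0>2$, and suppose that
$\partial\Omega_i\cap B_{2R}(x_0)=\emptyset$. Then for $r<r_0/2$,
\[
L_t^if(x)=t^{\frac{d+1}2}\widehat A\,v_{n,\Omega_i}\,r\sin\theta\,
\e^{-r^2\sin^2\theta}+t^{\frac{d+2}2}C(x)+D(x)\e^{-r_0^2},
\]
where $\widehat A=p\int_{\{z\in\R^d:\norm z<r_0\}}\e^{-\norm z^2}\dd z$ and
\[
|C(x)|\le4p\pi^{d/2}Lr_0^3(1+\sqrt t),\qquad |D(x)|\le R\le\diam(\Omega).
\]
\end{theorem}

\begin{remark}\label{rem:general}
In \cite[Theorem~4]{AA} this expansion is stated with $\widehat A>0$,
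$|A-\widehat A|\le(1+4Lr_0^2t)A$, $|D|\le\diam(\Omega)$ and
\begin{equation}\label{eq:oldC}
|C|\le2p\pi^{d/2}\Bigl((8Lr_0^4+16L^2r_0^5\sqrt t)\,
\e^{8Lr_0^3\sqrt t+16L^2r_0^4t}+Lr_0^2(1+4Lr_0^2t)\Bigr).
\end{equation}
Our coefficient qualifies, since $0<\widehat A\le p\pi^{d/2}=A$. The right side of
\eqref{eq:oldC} is at least $16p\pi^{d/2}Lr_0^4$. Hence our bound implies
\eqref{eq:oldC} whenever $1+\sqrt t\le4r_0$, and in particular for $t\le49$. We do
not recover \eqref{eq:oldC} for all $t$, and Appendix~\ref{app:example} shows that
it can fail when $t$ is large. This does not affect the small bandwidths used
in~\cite{AA}.
\end{remark}

\section{Final remarks}
In the flat case the manifold and its model agree on a ball of radius
$(2r_0-r)\sqrt t$ around $\hat x$. Using Lemma~\ref{lem:tail} with $\rho=2r_0-r$
therefore improves the factor $r_0^{d-1}\e^{-r_0^2}$ in the remainder to
$\rho^{d-1}\e^{-\rho^2}$. The comparison also makes no use of the shape of the
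model. At a flat corner, for example, the same error bound holds, and one only has
to compute the Gaussian mass and first moment of the corresponding cone.

\appendix

\section{Preliminaries on Gaussian integrals}\label{app:prelim}

Define
\[
F(\xi)=(v\cdot\xi)\,\e^{-\norm\xi^2},\qquad
w=\frac{x-\hat x}{\sqrt t}\in T^\perp,\qquad M=\frac{\hat x-\Omega_i}{\sqrt t}.
\]
Then $\norm w=r\sin\theta$, and
$F(w)=v_{n,\Omega_i}\,r\sin\theta\,\e^{-r^2\sin^2\theta}$ is the profile that
appears in the theorems. Substituting $y=\hat x-\sqrt t\,z$ in
\eqref{eq:restricted} gives
\begin{equation}\label{eq:scaled}
L_t^if(x)=p\,t^{\frac{d+1}2}\int_MF(w+z)\dd z .
\end{equation}
For $z\in T$, Pythagoras' theorem gives
\begin{equation}\label{eq:product}
F(w+z)=\bigl(F(w)+\e^{-\norm w^2}\,v\cdot z\bigr)\,\e^{-\norm z^2}.
\end{equation}

\begin{lemma}\label{lem:tail}
If $\rho\ge\sqrt{d/2}$, then
\[
\int_{T\setminus B_\rho(0)}|F(w+z)|\dd z\le
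\frac d2\,|\Sph^{d-1}|\,\rho^{d-1}\e^{-\rho^2}.
\]
\end{lemma}

\begin{proof}
The function $s\e^{-s^2}$ decreases for $s\ge1/\sqrt2$, and
$\norm{w+z}\ge\norm z\ge\rho$. So the integrand is at most
$\norm z\e^{-\norm z^2}$, and the integral is at most
$|\Sph^{d-1}|\int_\rho^\infty s^d\e^{-s^2}\dd s$. For $s\ge\sqrt{d/2}$,
\[
-\frac{\mathrm d}{\mathrm ds}\bigl(s^{d-1}\e^{-s^2}\bigr)
=\Bigl(2-\frac{d-1}{s^2}\Bigr)s^d\e^{-s^2}\ge\frac2d\,s^d\e^{-s^2}.
\]
Integrating this from $\rho$ to $\infty$ proves the lemma.
\end{proof}

\section{Proofs of Theorems~\ref{thm:flat} and~\ref{thm:boundary}}

\subsection{Proof of Theorem~\ref{thm:flat}}\label{app:flat}
The disc $P\cap B_{2R}(x_0)$ is connected, contains $x_0$ and misses
$\partial\Omega_i$, so it lies in $\Omega_i$. Since $\norm{\hat x-x_0}<R$, it
follows that $T\cap B_{r_0}(0)\subset M\subset T$. The second term in
\eqref{eq:product} is odd in $z$, so $\int_TF(w+z)\dd z=\pi^{d/2}F(w)$. Hence
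\eqref{eq:scaled} reads
\[
L_t^if(x)=p\,t^{\frac{d+1}2}\Bigl(\pi^{d/2}F(w)-\int_{T\setminus M}F(w+z)\dd z\Bigr),
\]
and Lemma~\ref{lem:tail} with $\rho=r_0$ gives \eqref{eq:B}. \qed

\subsection{Proof of Theorem~\ref{thm:boundary}}
The plane $Q$ cuts the disc $P\cap B_{2R}(x_0)$ into two convex open parts that
miss $\partial\Omega_i$. Each is therefore contained in $\Omega_i$ or disjoint
from it. Looking near a boundary point, we see that the part into which $\nu$
points is disjoint from $\Omega_i$ and that the other is contained in it. Thus,
inside $B_{r_0}(0)$, the set $M\subset T$ coincides with the half-plane
$H=\{z\in T:z\cdot\nu\ge k_0\}$.

By Lemma~\ref{lem:tail}, replacing $M$ by $H$ in \eqref{eq:scaled} produces an
error $t^{\frac{d+1}2}B(x)\e^{-r_0^2}$ with $B$ as in \eqref{eq:B}. Writing
$z=s\nu+z'$ with $z'\perp\nu$, Fubini's theorem gives
\[
p\int_H\e^{-\norm z^2}\dd z=\widehat A_1,\qquad
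p\int_Hz\,\e^{-\norm z^2}\dd z
=p\pi^{\frac{d-1}2}\,\nu\int_{k_0}^\infty s\e^{-s^2}\dd s=\widehat A_2\,\nu .
\]
By \eqref{eq:product}, we conclude that
$p\int_HF(w+z)\dd z=\widehat A_1F(w)+\widehat A_2(v\cdot\nu)\e^{-\norm w^2}$. These
are the two main terms. \qed

\section{Proof of Theorem~\ref{thm:general} and an example}

\subsection{Proof of Theorem~\ref{thm:general}}
The functions $\e^{-\norm\xi^2}$ and $F(\xi)$ are bounded in absolute value by
$1$. They are also $1$-Lipschitz, since their gradients are
$-2\xi\e^{-\norm\xi^2}$ and $\e^{-\norm\xi^2}(I-2\xi\xi^\top)v$, and
$\max\{1,2s,2s^2-1\}\le\e^{s^2}$ for $s\ge0$. Identity \eqref{eq:product} holds
with any vector of $T^\perp$ in place of $w$. So for $z\in T$ and
$a,b\in T^\perp$,
\begin{equation}\label{eq:lip}
|F(a+z)|\le m(z),\qquad |F(a+z)-F(b+z)|\le\norm{a-b}\,m(z),
\end{equation}
where $m(z)=(1+\norm z)\e^{-\norm z^2}$.

\emph{The local graph.} Put $z_0=(\hat x-x_0)/\sqrt t$ and
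$\Delta=T\cap B_{r_0}(0)$. By Definition~\ref{def:regular}, the set
$W=M\cap B_{2r_0}(z_0)$ is the graph of a map $g:U\to T^\perp$ over an open set
$U\subset T$ containing $z_0$. On $\Delta$ we have $\norm{z-z_0}<\frac32r_0$, so on
$\Delta\cap U$,
\[
\norm g\le\varepsilon,\qquad|J-1|\le\varepsilon\sqrt t,\qquad
\text{where }\varepsilon=\tfrac94Lr_0^2\sqrt t .
\]
Let $G$ be the part of the graph over $\Delta\cap U$.

We claim that $\Delta\subset U$ if $\varepsilon<1$. In that case $G$ lies in the
compact set $Z=M\cap\overline{B_{3r_0/2+1}(z_0)}$, and $Z\subset W$ because
$r_0>2$. Hence $\Delta\cap U$ is the intersection of $\Delta$ with the projection
of $Z$ to $T$. It is therefore closed as well as open in $\Delta$. As it contains
$z_0$, the claim follows.

\emph{The integral over $G$.} For $z\in\Delta\cap U$, \eqref{eq:lip} gives
\[
\bigl|J(z)F(w+g(z)+z)-F(w+z)\bigr|\le\bigl(|J(z)-1|+\norm{g(z)}\bigr)m(z)
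\le\varepsilon(1+\sqrt t)\,m(z).
\]
If $z\in\Delta\setminus U$, then $\varepsilon\ge1$ by the claim, and so
$|F(w+z)|\le\varepsilon m(z)$. We integrate these two bounds, using
$1+\norm z<\frac32r_0$ on $\Delta$:
\[
\Bigl|\int_GF(w+\zeta)\dd\zeta-\int_\Delta F(w+z)\dd z\Bigr|
\le\tfrac32r_0\pi^{d/2}\varepsilon(1+\sqrt t)
\le4\pi^{d/2}Lr_0^3\sqrt t\,(1+\sqrt t).
\]
By \eqref{eq:product} and symmetry, $p\int_\Delta F(w+z)\dd z=\widehat AF(w)$. In
\eqref{eq:scaled}, this accounts for the main term and for $C$.

\emph{The integral over $M\setminus G$.} Suppose that $\zeta\in M$ and
$\norm{w+\zeta}<r_0$. Since $\norm{w+z_0}=r$, we have $\zeta\in W$. The
$T$-component of $\zeta$ lies in $\Delta$, so $\zeta\in G$. It follows that
$|F(w+\zeta)|\le r_0\e^{-r_0^2}$ on $M\setminus G$. As $p\,t^{d/2}\vol(M)\le1$,
this set contributes at most $R\e^{-r_0^2}$ in absolute value to
\eqref{eq:scaled}.

Finally, $R\le\diam(\Omega)$. Otherwise $W=M$, and $U$ would be a nonempty compact
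open subset of $T$. \qed

\subsection{An example with large bandwidth}\label{app:example}
This example is used only in Remark~\ref{rem:general}. Fix a smooth function
$\chi\not\equiv0$, supported in $[1,2]$, with $|\chi|+|\chi'|\le1$. For $t\ge1$ and
$r_0>2$, let
\[
g(u)=t^{-1/2}\chi(u)\sin(\sqrt t\,u),\qquad
\Omega=\{\sqrt t\,(u,g(u)):|u|\le2r_0\}\subset\R^2 .
\]
The origin is the only point of this curve at distance at least $2R$ from both
endpoints. Both $\sqrt t\,|g|$ and $\sqrt{1+(g')^2}-1$ are at most $1$ and vanish
outside $[1,2]$, so they are at most $u^2$. Thus $\Omega$ is $(L,2R)$-regular with
$L=1/t$.

Take $x=x_0=0$ and $v=(-1,0)$. Then
\[
\frac{L_tf(0)}{pt}=\int_{-2r_0}^{2r_0}u\,\e^{-u^2-g(u)^2}\sqrt{1+g'(u)^2}\dd u .
\]
As $t\to\infty$, both $g(u)$ and $g'(u)-\chi(u)\cos(\sqrt t\,u)$ tend to $0$
uniformly. Subtracting the odd function $u\e^{-u^2}$ and averaging over the
oscillation, we find that the integral tends to
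\[
c=\frac1{2\pi}\int_1^2\!\int_0^{2\pi}u\,\e^{-u^2}
\Bigl(\sqrt{1+\chi(u)^2\cos^2s}-1\Bigr)\dd s\dd u>0,
\]
which does not depend on $r_0$.

On the other hand, the main term of the expansion vanishes at $x=x_0$, and
$\diam(\Omega)\le\vol(\Omega)=1/p\le5r_0\sqrt t$. If \eqref{eq:oldC} and
$|D|\le\diam(\Omega)$ held for all $t$, then for fixed $r_0$ we would have
\[
\frac{|L_tf(0)|}{pt}\le O(t^{-1/2})+25r_0^2\e^{-r_0^2}.
\]
This forces $c\le25r_0^2\e^{-r_0^2}$, which is false for large $r_0$.

\end{document}
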